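# Eigenvalues of smooth complex symmetric and self-dual random matrices interact at every order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of the classical random matrix ensembles form gases with pair interactions. We prove that for smooth non-Hermitian ensembles with transposition symmetry, no interaction of bounded order suffices. For a complex symmetric or complex self-dual matrix with any strictly positive Schwartz density, the $N\ge3$ eigenvalues have an irreducible $N$-body interaction. The cause lies in the way two eigenvalues collide. For the two Gaussian ensembles we also determine the joint law at $N=\infty$ around the centre of the spectrum, as an average over a random analytic kernel. The limiting processes are not Gibbs for any interaction of bounded order, whatever its range or regularity.

*Introduction.—* Since Dyson [1], eigenvalues have been studied as particles of a classical gas. The picture is exact for the Hermitian Gaussian ensembles and for the Ginibre ensemble [2]. It also survives at infinite matrix size: given the eigenvalues outside a bounded region, those inside form a gas with logarithmic repulsion [3,4].

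Non-Hermitian matrices have two bulk classes besides Ginibre's class A: complex symmetric matrices (class AI$^\dagger$) and complex self-dual matrices (class AII$^\dagger$) [5]. Gas descriptions have been sought for both. Hastings studied a plasma approximation in class AII$^\dagger$ [6], and numerical spacing distributions are fitted well by Coulomb gases at inverse temperatures near $1.4$ and $2.6$ [7].

Xiao, Chen and Ryu recently expressed the Gaussian joint densities of both classes through Calogero scattering states [8]; see Ref. [9] for an application. They stressed that these densities are many-body objects, and exhibited the failure of pair factorization in class AII$^\dagger$ at small $N$. This leaves three ways to rescue the gas picture. A different matrix weight might produce a gas. Three- or four-body terms might be enough. Or the many-body terms might disappear from the local statistics as $N\to\infty$.

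In this Letter, we exclude the first two possibilities for all strictly positive Schwartz weights, and the third for the Gaussian ensembles at the centre of the spectrum. The last result rests on an exact formula for the joint law at $N=\infty$.

To take that limit we tilt the Ginibre ensemble by the ground state of the Chern–Simons matrix model [10], whose radial equations are known [11]. We then adapt the recursion of Krishnapur and Virág for the Ginibre characteristic polynomial [12]. The tilted ensemble and the existence of the limit serve as tools. We prove what we need about them and claim no priority for them.

*Gases and main results.—* Class AI$^\dagger$ consists of the complex $N\times N$ matrices $H=H^{\mathrm T}$. Class AII$^\dagger$ consists of the complex $2N\times2N$ matrices $H=JH^{\mathrm T}J^{-1}$, with $J$ the symplectic unit; each Kramers pair counts as one eigenvalue. We set $\beta=1$ and $\beta=4$, respectively, and write $k=\beta/2$ and $\Delta(\mathbf z)=\prod_{i<j}(z_i-z_j)$.

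Let $D$ be an open disk. A density $\rho$ on $D^n$ is a *gas of order $m$* if, almost everywhere,

$$
\rho(\mathbf z)=\prod_{S\subset\{1,\dots,n\},\ |S|\le m}w_S(\mathbf z_S) \tag{1}
$$

for some measurable functions $w_S\ge0$. No symmetry, regularity or decay is required of them.

**Theorem 1.** *Let $H$ be a random matrix of class AI$^\dagger$ or AII$^\dagger$ whose density on the space of such matrices is a strictly positive Schwartz function. Let $3\le n\le N$, let $D$ be any disk, and fix $N-n$ eigenvalues at distinct points outside $D$. As a function of the other $n$ eigenvalues, the joint density is not a gas of order $n-1$ on $D^n$.*

The case $n=N$ gives an irreducible $N$-body interaction. The hypothesis covers Gaussian matrices with any mean and any nondegenerate covariance, independent entries with positive Schwartz densities, and weights $e^{-\operatorname{Tr}V(H^\dagger H)}$ with a confining polynomial $V$.

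The other two theorems concern the Gaussian weights $e^{-\operatorname{Tr}H^\dagger H}$ in class AI$^\dagger$ and $e^{-\operatorname{Tr}H^\dagger H/2}$ in class AII$^\dagger$. Their level spacing is of order one, so no rescaling is needed. By a *Gaussian function with kernel $K$* we mean a circularly symmetric Gaussian analytic function $G$ with $\mathbb E\,G(\xi)\overline{G(\eta)}=K(\xi,\eta)$.

Take independent Gaussian functions $G_1,\dots,G_n$ with kernel $K$ and independent standard complex Gaussians $x_{ij}$. Define

$$
h_i(\xi)=G_i(\xi)+\sum_{j<i}\frac{x_{ij}\,h_j(\xi)}{\xi-z_j},
\qquad
F(\mathbf z;K)=\mathbb E\prod_{i=1}^n|h_i(z_i)|^{2k-2}, \tag{2}
$$

$$
W_n(\mathbf z;f,K)=\frac{e^{-\sum_i|z_i|^2}\,|\Delta(\mathbf z)|^{\beta}}{\pi^n\prod_{j=1}^n\Gamma(1+kj)}\;F(\mathbf z;K)\prod_{i=1}^n|f(z_i)|^2 . \tag{3}
$$

For $f=K=1$, Eq. (3) is proportional to the Calogero density of Ref. [8] at size $n$ (Appendix B). At infinite size, the remaining eigenvalues act through a random pair $(f,M)$, constructed as follows.

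Start from $f_0=K_0=1$ and iterate

$$
f_j(\xi)=\xi f_{j-1}(\xi)-g_j(\xi),\qquad
K_j(\xi,\eta)=b_jK_{j-1}(\xi,\eta)+f_j(\xi)\overline{f_j(\eta)} . \tag{4}
$$

Given the past, $g_j$ is a Gaussian function with kernel $K_{j-1}$, and $b_j$ is an independent Gamma variable of shape $kj$. The ratios $\gamma_j=K_j(0,0)/K_{j-1}(0,0)$ are independent Gamma variables of shape $kj+1$.

For $s\ge0$, let $\mathbb Q_s$ denote the law, and the expectation, obtained by reweighting every step by $\gamma_j^s/\math& E\gamma_j^s$. Under $\mathbb Q_s$, the kernels $M_j=K_j/K_j(0,0)$ converge in law to a random kernel $M$ (Appendix C). Given $M$, let $f$ be a Gaussian function with kernel $M$.

**Theorem 2.** *In either Gaussian ensemble, the eigenvalues converge in law as $N\to\infty$, in the vague topology, to a simple point process $X$ with infinitely many points. For every $n\ge0$ and every measurable $\Xi\ge0$,*

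$$
\mathbb E\sum_{\substack{z_1,\dots,z_n\in X\\ \text{distinct}}}\Xi(\mathbf z,X\setminus\mathbf z)
=\int_{\mathbb C^n}\mathbb Q_{nk}\!\left[W_n(\mathbf z;f,M)\,\Xi\big(\mathbf z,f^{-1}(0)\big)\right]d\mathbf z . \tag{5}
$$

*In particular, given that a disk $D$ contains $n$ points and given the configuration $\omega$ outside it, the points inside have density*

$$
\rho(\mathbf z\,|\,\omega)\propto\mathbb Q_{nk}\!\left[W_n(\mathbf z;f,M)\,\middle|\,f^{-1}(0)=\omega\right]. \tag{6}
$$

*This density is positive at all tuples of distinct points of $D$.*

Call a point process *Gibbs of order $m$* if, for every disk, the conditional density given $n$ and $\omega$ is almost surely a gas of order $m$. The factors in Eq. (1) may depend arbitrarily on the disk, on $n$ and on $\omega$. The definition therefore includes the canonical equilibrium states of every Hamiltonian with at most $m$-body terms, however its long-range sums are renormalized.

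**Theorem 3.** *In neither class is $X$ Gibbs of any finite order. More precisely, fix $m\ge2$.*

*(a) In class AI$^\dagger$ there is a number $n_0(m)$ such that, for every disk, $\rho(\cdot|\omega)$ is almost surely not a gas of order $m$ on the event $n\ge n_0(m)$.*

*(b) In class AII$^\dagger$, for every sufficiently large disk centred at $0$, there is positive probability that $\rho(\cdot|\omega)$ is not a gas of order $m$.*

*Two kinds of collision.—* Write two nearby eigenvalues as $c\pm u$ and the others as $\mathbf y$. The pair comes from a block $c+\sum_av_a\Gamma_a$, with $\beta+1$ anticommuting matrices $\Gamma_a$ and $u^2=\sum_av_a^2$. The eigenvalues can meet at an exceptional point, where $v\ne0$, or at a diabolic point, where $v=0$. The two contribute separate branches to the density, as proved in Appendix A.

**Lemma 1.** *Under the hypothesis of Theorem 1, the joint density $\rho$ is smooth and positive away from collisions. If $c$ and the entries of $\mathbf y$ are distinct, then for small $u$,*

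$$
\frac{\rho}{|\Delta|^2}=A(u^2)+B(u^2)\times
\begin{cases}\log(1/|u|)&\text{in class AI}^\dagger,\\ |u|^6&\text{in class AII}^\dagger.\end{cases} \tag{7}
$$

*Here $A(q)$ is of class $C^4$, and $B(q)$ is a polynomial in $q,\bar q$ with $B(0)\ne0$. Moreover $B(0)>0$ in class AI$^\dagger$ and $A(0)>0$ in class AII$^\dagger$. Both functions depend continuously on $(c,\mathbf y)$.*

In class A the second branch would carry the factor $|u|^2$. This is what allows a confining potential: the one-body term $|c+u|^2+|c-u|^2$ contains $|u|^2$. Equation (7) has no such term, and its absence restricts the possible gases severely.

*Gases allowed by the collision law.—* A *mixed difference* of a function in a set of variables is the alternating sum obtained by giving each of those variables two values. If a positive density is a gas of order $m$, every mixed difference of its logarithm in $m+1$ variables vanishes almost everywhere. For a continuous density, it then vanishes whenever the points involved are distinct.

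**Lemma 2.** *Let $L$ be a smooth, real, symmetric function of $n$ distinct points of a disk $D$. Assume:*

*(i) $L=o(\log|z_1-z_2|^{-1})$ as $z_1\to z_2$ with the other points fixed.*

*(ii) For each $(c,\mathbf y)$ with distinct entries, there are constants $a,b$ such that the mean of $L(c+u,c-u,\mathbf y)$ over $|u|=r$ is $\log[a+b\log(1/r)]+o(r^2)$.*

*If all mixed differences of $L$ in $m+1$ variables vanish for some $m<n$, then $L(c+u,c-u,\mathbf y)$ is a convergent power series in $u^2$ and $\bar u^2$ near $u=0$.*

*Proof.* Call a function *split* if it equals $S(\mathbf z,\bar{\mathbf z})$, where $S$ is holomorphic and is symmetric in each of its two groups of $n$ arguments separately. A split function has the asserted expansion, and subtracting a real one from $L$ preserves (i) and (ii). For $m=0$ the function $L$ is constant. It therefore suffices, for $m\ge1$ and any smaller concentric disk $D'$, to lower $m$ by one on $D'$ by subtracting a real split function.

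Let $\Lambda(z_1,z_2)$ be a mixed difference of $L$ in the variables $3,\dots,m+1$, with the later variables fixed. It is defined for $z_1\ne z_2$ outside a finite set $E$. It is symmetric, and its mixed difference in $z_1,z_2$ vanishes. Hence

$$
U(z)=\tfrac12\,[\Lambda(z,p)+\Lambda(z,p')-\Lambda(p,p')]
$$

does not depend on $p,p'$, is smooth on $D\setminus E$, and satisfies $\Lambda(z_1,z_2)=U(z_1)+U(z_2)$.

Average this identity over $z_{1,2}=c\pm u$ with $|u|=e^{-T}$. By (ii), there is a rational function $R$ such that

$$
\log R(T)=2U(c)+2e^{-2T}\,\partial\bar\partial U(c)+o(e^{-2T}).
$$

A rational function that converges exponentially fast is constant, so $\partial\bar\partial U(c)=0$. By (i), the singularities of this harmonic function at $E$ are removable. Thus $\Lambda(\cdot,p)$ extends harmonically to all of $D$.

Now fix distinct points $o_1,\dots,o_n\in D\setminus\overline{D'}$. Let $V(z_1,\dots,z_m)$ be the mixed difference of $L$ between $z_i$ and $o_i$ in the first $m$ variables, with the rest equal to $o_{m+1},\dots,o_n$. By the preceding paragraph and symmetry, $V$ extends harmonically to $D$ in each variable separately.

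Apply Poisson's formula to one variable after another, on $m$ disjoint circles in $D$ that surround $D'$ and avoid the $o_i$. The Poisson kernel is a holomorphic function plus an antiholomorphic one. So $V$ extends to $(D')^m$ as

$$
V=\sum_{I\subset\{1,\dots,m\}}V_I(\mathbf z_I,\bar{\mathbf z}_{I^c}),
$$

with every $V_I$ holomorphic. It follows that

$$
\widetilde V(\mathbf z)=\frac1{m!}\sum_{i_1,\dots,i_m=1}^nV(z_{i_1},\dots,z_{i_m})
$$

is split; repeated indices are included in this sum.

A mixed difference of $L$ in $m$ variables is independent of the other variables. It therefore equals the corresponding difference of $V$, and it is unchanged by permuting the $m$ pairs of values. Terms of $\widetilde V$ with a repeated index contribute nothing to such a difference. Hence $L$ and $\widetilde V$ have the same mixed differences in $m$ variables. ∎

*Proof of Theorem 1.* Put $L=\log(\rho/|\Delta|^2)$. Lemma 1 gives (i). It also gives (ii), with error $O(r^4)$, because terms linear in $u^2$ and $\bar u^2$ have zero circular mean.

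Suppose $\rho$ is a gas of order $n-1\ge2$. Then so is $e^L$, and Lemma 2 makes Eq. (7) a real-analytic function of $q=u^2$ at $q=0$. This is impossible: $B(0)\ne0$, while $\log|q|$ is unbounded and $|q|^3$ is not of class $C^3$. ∎

Lemma 2 also accounts for the form of a known pair gas with transposition symmetry. Rank-one truncations of the circular ensembles have eigenvalue density $|\Delta|^2\prod_{i,j}(1-z_i\bar z_j)^{k-1}$ [13], and the logarithm of the last factor is split. These matrices have no density on the matrix space, so Theorem 1 does not apply to them.

*Class AII$^\dagger$ at infinite size.—* We prove Theorem 3(b), using Theorem 2, whose proof is in Appendices B–D.

For $k=2$, the product $\Delta(\mathbf z)\prod_if(z_i)h_i(z_i)$ is entire in $\mathbf z$. Hence $e^{\sum|z_i|^2}W_n/|\Delta|^2$ is an average of squared moduli of entire functions. On compact sets, Cauchy's estimates bound such a function and its derivatives by its local $L^2(|\Delta|^2d\mathbf z)$ norm. Every locally integrable average of $W_n$, divided by $|\Delta|^2$, is consequently real-analytic, and its Taylor coefficients may be averaged term by term.

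Place the pair $c\pm u$ last in Eq. (2), and put $t=4|u|^2$. Given $h_1,\dots,h_{n-2}$, let $K'$ be the $2\times2$ covariance matrix of $h_{n-1}$ at these two points. By Wick's rule, the pair contributes

$$
e^{-t/2}\left[tK'_{11}K'_{22}+K'_{11}K'_{22}+|K'_{12}|^2\right]
=e^{-t/2}\left[\left(1+\tfrac t2\right)\operatorname{per}K'+\tfrac t2\det K'\right] \tag{8}
$$

to $W_n/|\Delta|^2$. The remaining factors, like the permanent, are even in $u$ and in $\bar u$ separately. The determinant is odd in each. Moreover,

$$
e^{-t/2}(1+t/2)=1-t^2/8+t^3/24+O(t^4). \tag{9}
$$

Thus $\rho(\cdot|\omega)/|\Delta|^2$ has no $u\bar u$ term. It is positive at $u=0$, since $M(\xi,\xi)>0$ on $D$ (Appendix C). Its logarithm satisfies (i) and (ii) of Lemma 2.

Suppose that $\rho(\cdot|\omega)$ is almost surely a gas of order $m$ in a disk $D$ centred at $0$. By Lemma 2, whenever $n>m$, the function $\rho(u,-u,\mathbf y|\omega)/t$ has no $u^3\bar u^3$ term. Multiply it by $n(n-1)$, integrate over $\mathbf y$, and average over $\omega$ and $n>m$. By Eq. (5) with two marked points, the result is

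$$
t^{-1}\,\mathbb Q_4\big[W_2(u,-u;f,M);\ f\text{ has at least }m-1\text{ zeros in }D\big]. \tag{10}
$$

So Eq. (10) has no $u^3\bar u^3$ term either.

We compute this coefficient as $D$ increases to $\mathbb C$. Since $X$ is infinite and $W_2>0$ almost everywhere, Eq. (5) shows that $f$ has infinitely many zeros under $\mathbb Q_4$. By dominated convergence, the restriction in Eq. (10) drops out in the limit.

Let $\lambda=\partial\bar\partial\log M(\xi,\xi)|_{\xi=0}$. With $K'$ now built from $M$, we have $\operatorname{per}K'=2+O(t)$ and $\det K'=\lambda t+O(t^2)$. The value $f(0)$ is a standard Gaussian independent of $M$, so $\mathbb E|f(0)|^4=2$. Appendix D gives $\mathbb Q_4[\lambda]=1/6$. By Eqs. (3), (8) and (9) and parity, the coefficient of $t^3$ in Eq. (10) tends to

$$
\frac{2}{48\pi^2}\left(\frac2{24}-\frac{\mathbb Q_4[\lambda]}4\right)=\frac1{576\pi^2}\ne0 .
$$

The supposition therefore fails for all large $D$. ∎

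*Class AI$^\dagger$ at infinite size.—* For $k=1/2$, Eq. (2) contains negative powers, and averaging need not preserve differentiability. We prove Theorem 3(a) using orders of magnitude only. The factor $F$ strengthens the repulsion of a pair by a positive power, but changes the exponent of a cluster of $j$ points by only $O(j^{3/2})$. An interaction of bounded order cannot do both.

Given its predecessors, $h_i(z_i)$ is Gaussian with variance at least $K(z_i,z_i)$. For $i=2$ the variance is

$$
K(z_2,z_2)+\frac{|G_1(z_2)|^2}{|z_1-z_2|^2}\ \ge\ K(z_2,z_2)^{1/2}\,\frac{|G_1(z_2)|}{|z_1-z_2|}.
$$

Integrate out $h_n,\dots,h_1$ in turn. In the last step use Hölder's inequality, together with $\mathbb E|\zeta|^{-3/2}<\infty$ for a standard complex Gaussian $\zeta$. This gives

$$
F(\mathbf z;K)\le C_n\min\big(1,|z_1-z_2|^{1/2}\big)\prod_iK(z_i,z_i)^{-1/2}. \tag{11}
$$

For a lower bound, let $z_1,\dots,z_j$ have mutual distances of order $\epsilon$, and let all other distances be of order one. Put $\ell=\lceil\sqrt j\,\rceil$. Divide the cluster into at most $\ell$ consecutive blocks of at most $\ell$ indices each. Consider the event on which

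- all $G_i$ are bounded on $D$ by a large constant,
- all $|x_{ab}|\le1$,
- $|x_{ab}|\le\epsilon$ whenever $a$ and $b$ lie in the same block.

Its probability is at least a constant times $\epsilon^{j(\ell-1)}$. Solving Eq. (2) gives

$$
h_a(z_a)=\sum_{i_0<\dots<i_p=a}G_{i_0}(z_a)\prod_{l=1}^p\frac{x_{i_li_{l-1}}}{z_a-z_{i_{l-1}}}.
$$

For $a>j$ every factor is bounded on this event. For $a\le j$, a link within a block is bounded and a link between blocks is $O(1/\epsilon)$. A chain changes block at most $\ell-1$ times. Hence

$$
F(\mathbf z;K)\ge C^{-1}\epsilon^{\,2j(\ell-1)}, \tag{12}
$$

where $C$ depends on $K$ and on the shape of the configuration, but not on $\epsilon$.

Let $c$ be the centre of $D$. Choose independent uniform points $y_1,\dots,y_n$ in $D$ and $v_1,\dots,v_n$ in the unit disk. For $S\subset\{1,\dots,n\}$, put $z_i^S=c+\epsilon v_i$ if $i\in S$, and $z_i^S=y_i$ otherwise. Along $\epsilon=2^{-\nu}$, define

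$$
\alpha_S(\epsilon)=\frac{\log\big[\rho(\mathbf z^S|\omega)/|\Delta(\mathbf z^S)|\big]}{\log\epsilon}.
$$

Each $\mathbf z^S$ has an absolutely continuous law. Identities that hold almost everywhere, including the symmetry of $\rho$, may therefore be used at these points.

Insert Eq. (12) into Eq. (6). Since $f$ has no zeros in $D$, we obtain $\limsup\alpha_S\le2j(\lceil\sqrt j\,\rceil-1)$ for $|S|=j$.

In the other direction, Eq. (C1) bounds the $\mathbb Q_{n/2}$-mean of $\prod_i|f(z_i)|^2M(z_i,z_i)^{-1/2}$ uniformly on $D^n$. By Markov's inequality and Borel–Cantelli, its conditional mean given $\omega$ is eventually at most $\nu^2$ at every $\mathbf z^S$. Equation (11) then gives $\liminf\alpha_S\ge0$ for all $S$, and $\liminf\alpha_S\ge1/2$ for $|S|=2$. For almost every $\omega$, all these bounds hold for almost every choice of the points.

Suppose that $\rho(\cdot|\omega)$ is a gas of order $m$ for such an $\omega$. Then $\alpha_S$ is a polynomial of degree at most $m$ in the indicators $1_{i\in S}$. Its mean over $|S|=j$ is a polynomial of degree at most $m$ in $j$, as in the symmetrization argument of Minsky and Papert [14]. A subsequential limit as $\epsilon\to0$ is a polynomial $P$ with

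$$
\deg P\le m,\quad P(0)=P(1)=0,\quad P(2)\ge\tfrac12,\quad 0\le P(j)\le2j^{3/2}\quad(0\le j\le n).
$$

If such polynomials existed for arbitrarily large $n$, compactness would give one that obeys the last bound for every $j$. It would have degree at most one and would vanish at $0$ and $1$, contradicting $P(2)\ge1/2$. ∎

*Summary and outlook.—* In classes AI$^\dagger$ and AII$^\dagger$, every strictly positive Schwartz ensemble has eigenvalue interactions of the highest possible order. For the Gaussian ensembles, no bounded order suffices even at infinite size. The limiting processes thus differ from every Coulomb gas, also after corrections such as the inverse-square pair term of Ref. [8] are added. Such gases may still be accurate approximations for particular statistics.

Theorems 2 and 3 are proved for Gaussian weights at the centre of the spectrum. We have not evaluated the conditional expectation in Eq. (6) in closed form, and we have not decided whether the limits admit a Pfaffian structure. It would be useful to know whether Eq. (6) is the limit of ratios of finite Calogero states built on the eigenvalues in a growing disk.

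**References**

1. F. J. Dyson, J. Math. Phys. **3**, 140 (1962).
2. J. Ginibre, J. Math. Phys. **6**, 440 (1965).
3. D. Dereudre, A. Hardy, T. Leblé, and M. Maïda, Commun. Pure Appl. Math. **74**, 172 (2021).
4. S. Ghosh and Y. Peres, Duke Math. J. **166**, 1789 (2017); A. I. Bufetov and Y. Qiu, J. Funct. Anal. **272**, 4671 (2017).
5. R. Hamazaki, K. Kawabata, N. Kura, and M. Ueda, Phys. Rev. Research **2**, 023286 (2020).
6. M. B. Hastings, J. Stat. Phys. **103**, 903 (2001).
7. G. Akemann, A. Mielke, and P. Päßler, Phys. Rev. E **106**, 014146 (2022).
8. Z. Xiao, Z. Chen, and S. Ryu, arXiv:2609.00164, and its Supplemental Material.
9. K. Kawabata, arXiv:2609.35230.
10. A. P. Polychronakos, J. High Energy Phys. 04 (2001) 011; D. Karabali and B. Sakita, Phys. Rev. B **64**, 245316 (2001); D. Tong and C. Turner, arXiv:1508.00580.
11. P. Etingof and V. Ginzburg, Invent. Math. **147**, 243 (2002).
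12. M. Krishnapur and B. Virág, Int. Math. Res. Not. **2014**, 1441; for the Hermitian analogue see I. Dumitriu and A. Edelman, J. Math. Phys. **43**, 5830 (2002).
13. R. Killip and R. Kozhan, Commun. Math. Phys. **349**, 991 (2017).
14. M. Minsky and S. Papert, *Perceptrons* (MIT Press, 1969).
15. L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, 1983), Chap. 7.
16. J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81**, 3367 (1998); Y. V. Fyodorov, Commun. Math. Phys. **363**, 579 (2018).

---

## End Matter

### Appendix A: The two-body collision

We prove Lemma 1 by Harish-Chandra's method of descent to a block. Let $\mathcal P$ be the matrix density. Let $\mathcal G$ be $\mathrm O(N,\mathbb C)$ in class AI$^\dagger$ and $\mathrm{Sp}(2N,\mathbb C)$ in class AII$^\dagger$.

Suppose the spectrum of $H$ is close to $(c,c,\mathbf y)$. Let $\Pi$ be the list of its spectral projectors, one for the pair and one for each $y_j$. Their ranges are nondegenerate and mutually orthogonal for the bilinear form of the class. So $\Pi$ ranges over a closed affine variety $\mathcal G/\mathcal G_0$, where $\mathcal G_0$ is the block-diagonal subgroup. Choosing a representative $g_\Pi$ gives

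$$
H=g_\Pi\Big[\Big(c+\sum_{a=1}^{d}v_a\Gamma_a\Big)\oplus\operatorname{diag}(\mathbf y)\Big]g_\Pi^{-1},\qquad d=\beta+1 .
$$

Write $Q(v)=\sum_av_a^2=u^2$. Each pair of eigenvalues in different blocks is coupled by $\beta$ complex directions. The flat measure is therefore a constant times $|R|^{2\beta}\,d\Pi\,dv\,dc\,d\mathbf y$, where $d\Pi$ is the invariant measure and

$$
R=\prod_j[(c-y_j)^2-Q(v)]\prod_{i<j}(y_i-y_j).
$$

We have $|\Delta|^2=4|u|^2|R|^2$, and the map $u\mapsto u^2$ has Jacobian $4|u|^2$. Hence $\rho/|\Delta|^2=I(u^2)$, where $I$ is the density of the image under $Q$ of $\varphi(v)\,dv$, with

$$
\varphi(v)=\text{const}\cdot\chi(Q(v))\,|R|^{2\beta-2}\int\mathcal P(H)\,d\Pi .
$$

Here $\chi\ge0$ is a smooth cutoff with small support, equal to one near $0$.

The function $\varphi$ is Schwartz in $v$ and depends smoothly on $(c,\mathbf y)$. To see this, note that on the support of the cutoff the projectors are polynomials in $H$ with bounded coefficients. The least norm of a representative of $\Pi$ is semialgebraic and locally bounded on a closed set. We may thus choose $g_\Pi$ measurably with $\|g_\Pi^{\pm1}\|$ polynomially bounded in $\|\Pi\|$. It follows that

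$$
\|\Pi\|+|v|\le C(1+\|H\|)^C .
$$

All derivatives of the integrand in $(v,c,\mathbf y)$ then decay rapidly in $(\Pi,v)$. The measure $d\Pi$ comes from an algebraic volume form and has polynomial growth, so the claim follows. The same argument with no pair block shows that $\rho$ is smooth and positive away from collisions.

Stationary phase for the quadratic form [15] gives, as $\tau\to\infty$,

$$
\widehat I(\tau)=\int e^{-2i\operatorname{Re}[\tau Q(v)]}\varphi(v)\,dv\sim|\tau|^{-d}\sum_{a,b\ge0}c_{ab}\,\tau^{-a}\bar\tau^{-b}.
$$

The coefficient $c_{00}$ is a nonzero multiple of $\varphi(0)>0$. Away from $\tau=0$, the function $|\tau|^{-d}\tau^{-a}\bar\tau^{-b}$ is a nonzero multiple of the Fourier transform of $q^a\bar q^b\log|q|$ if $d=2$, and of $q^a\bar q^b|q|^3$ if $d=5$.

Subtract from $I$ the terms with $a+b\le5$, cut off at large $q$. The remainder has Fourier transform $O(|\tau|^{-8})$, so it is of class $C^4$. This is Eq. (7), locally uniformly in $(c,\mathbf y)$.

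For $d=2$, the inequality $I\ge0$ forces $B(0)>0$. For $d=5$, the smooth points of the cone $Q=0$ contribute positively to $I(0)$, so $A(0)>0$. ∎

### Appendix B: A tilted Ginibre ensemble

Let $Z\in\mathbb C^{N\times N}$ and $\psi\in\mathbb C^N$ have independent standard complex Gaussian entries. Let $\mathbb P_N$ be their law reweighted by $|\mathcal B|^{2k-2}$, where

$$
\mathcal B=\det(\psi,Z\psi,\dots,Z^{N-1}\psi).
$$

Put $f_N(\xi)=\det(\xi-Z)$. Let $K_N$ be the Gram kernel of the vector $V_N(\xi)=\big(f_N(\xi),\operatorname{adj}(\xi-Z)\psi\big)$.

*The recursion.* Rotate $\psi$ to $b_N^{1/2}e_1$ and write $Z=\begin{pmatrix}a&x^{\mathrm T}\\ \psi'&Z'\end{pmatrix}$. Then

$$
|\mathcal B|^2=b_N^N\,|\mathcal B(Z',\psi')|^2,\qquad f_N=\xi f_{N-1}-(a,x)\cdot V_{N-1},\qquad \operatorname{adj}(\xi-Z)e_1=V_{N-1}.
$$

Under $\mathbb P_N$, the variable $b_N$ is therefore Gamma of shape $kN$, the row $(a,x)$ is standard Gaussian, and $(Z',\psi')$ has law $\mathbb P_{N-1}$. The three are independent. This is Eq. (4). It also shows that the reweighting has normalizing constant $\prod_{j\le N}\Gamma(kj)/\Gamma(j)$, which is finite for all $k>0$.

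*The eigenvalue law.* We use two results from Secs. I and II of the Supplemental Material of Ref. [8]. Let

$$
\mathcal R_2=\sum_i\partial_i^2+2k\sum_{i<j}\frac{\partial_i-\partial_j}{z_i-z_j}.
$$

First, for each $\ell$ there is a unique differential operator $\mathcal R_\ell$ that commutes with $\mathcal R_2$, has principal part $\sum_i\partial_i^\ell$, is homogeneous of degree $-\ell$, and has rational coefficients with poles only at collisions. It is a power sum of Dunkl operators, hence polynomial in $k$.

Second, for $k=1/2$ and $k=2$, two properties determine the Gaussian joint density among symmetric probability densities. One is $\mathbb E\,e^{a\sum|z_i|^2}<\infty$ for all $a<1$. The other is

$$
\mathbb E[\mathcal R_\ell\Theta]=\mathbb E\Big[\Theta\sum_i\bar z_i^{\,\ell}\Big],\qquad1\le\ell\le N, \tag{B1}
$$

for all smooth symmetric $\Theta$ with compact support away from collisions.

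We verify both for $\mathbb P_N$. The first follows from $\sum|z_i|^2\le\operatorname{Tr}Z^\dagger Z$ and the homogeneity of $\mathcal B$.

For the second, follow Ref. [11] and consider $\Theta\mapsto\mathcal B^{1-k}\operatorname{Tr}(\nabla_Z^\ell)(\mathcal B^{k-1}\Theta)$. On $\{\mathcal B\ne0\}$ the spectrum determines the $\mathrm{GL}_N$-orbit of $(Z,\psi)$. These are therefore commuting differential operators in $\mathbf z$, with the required principal parts, homogeneity and poles.

Take $\ell=2$. The zeroth-order term is a regular invariant function on $\{\mathcal B\ne0\}$, hence a symmetric polynomial in $\mathbf z$. It has degree $-2$, so it vanishes. At diagonal $Z$ we have $\mathcal B=\pm\Delta\prod_i\psi_i$, so the cross term raises the class-A pair coefficient from $2$ to $2k$. The operator is thus $\mathcal R_2$, and by uniqueness the others are the $\mathcal R_\ell$.

For large $\operatorname{Re}k$, Gaussian integration by parts now gives Eq. (B1). Before normalization both sides are analytic in $\operatorname{Re}k>0$, so the identity holds there. Hence $\mathbb P_N$ has the Gaussian eigenvalue law of class AI$^\dagger$ at $k=1/2$ and of class AII$^\dagger$ at $k=2$.

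*Removing eigenvalues.* Mark an eigenvalue $z$ and rotate its eigenvector to $e_N$. Then $Z=\begin{pmatrix}Z'&0\\ x^{\mathrm T}&z\end{pmatrix}$ and $\psi=(\psi',y)$. In the untilted ensemble, this partial Schur decomposition [16] leaves $Z',\psi',x,y$ standard Gaussian, with the additional weight

$$
\frac{e^{-|z|^2}|f_{N-1}(z)|^2}{\pi\,\Gamma(N)}\,d^2z .
$$

The function $g=(y,x)\cdot V_{N-1}$ is Gaussian with kernel $K_{N-1}$. Block inversion and the identity $f_{N-1}(Z)\psi=g(z)e_N$ give

$$
K_N(\xi,\eta)=(\xi-z)\overline{(\eta-z)}\,K_{N-1}(\xi,\eta)+g(\xi)\overline{g(\eta)},\qquad
|\mathcal B|=|g(z)|\,|\mathcal B(Z',\psi')| .
$$

The tilt therefore inserts $|g(z)|^{2k-2}$, gives $(Z',\psi')$ the law $\mathbb P_{N-1}$, and replaces $\Gamma(N)$ by $\Gamma(kN)$.

Repeat this step $n$ times, and put $N'=N-n$. The successive functions $g$ are $h_i(\xi)\prod_{l<i}(\xi-z_l)$, with $h_i$ given by Eq. (2) for the kernel $K_{N'}$. The total weight is a constant times $W_n(\mathbf z;f_{N'},K_{N'})$.

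Write $\phi_j=f_j/K_j(0,0)^{1/2}$. By homogeneity, this $W_n$ equals $K_{N'}(0,0)^{nk}\,W_n(\mathbf z;\phi_{N'},M_{N'})$. Also,

$$
\mathbb E\,K_{N'}(0,0)^{nk}=\prod_{j=1}^{N'}\frac{\Gamma(1+k(j+n))}{\Gamma(1+kj)} .
$$

The Gamma functions telescope. For the spectrum $X_N$ we obtain

$$
\mathbb E\sum_{\mathbf z}\Xi(\mathbf z,X_N\setminus\mathbf z)
=\prod_{j=N'+1}^N(kj)\int\mathbb Q_{nk}\big[W_n(\mathbf z;\phi_{N'},M_{N'})\,\Xi\big(\mathbf z,\phi_{N'}^{-1}(0)\big)\big]\,d\mathbf z . \tag{B2}
$$

As a check, take $k=2$ and $n=1,2$. Equation (B2) gives the spacing density at the origin as $\frac{2N-1}{3(2N-3)}r^3$ to leading order in the spacing $r$. This agrees with the polynomials for $2\le N\le6$ in Ref. [8].

### Appendix C: The limit of infinite size

*Moments.* Fix $\xi$ and put $\theta_j=|\phi_j(\xi)|^2/M_j(\xi,\xi)\le1$. We claim that for all $s,a\ge0$,

$$
\mathbb Q_s\big[M_j(\xi,\xi)^{s+1}(j\theta_j)^a\big]\le C, \tag{C1}
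$$

uniformly in $j$ and in bounded $\xi$.

Before reweighting, and given the past, Eq. (4) gives

$$
\frac{M_j(\xi,\xi)}{M_{j-1}(\xi,\xi)}=\frac{b_j+Y}{b_j+Y_0},\qquad\theta_j=\frac{Y}{b_j+Y}.
$$

Here $Y_0=|\zeta|^2$ and $Y=|\zeta'+w|^2$, with $|w|^2=|\xi|^2\theta_{j-1}$. The standard Gaussians $\zeta,\zeta'$ may be correlated with each other, but are independent of $b_j$.

Under $\mathbb Q_s$, the conditional mean of $[M_j(\xi,\xi)/M_{j-1}(\xi,\xi)]^{s+1}\theta_j^a$ is therefore

$$
\frac{\mathbb E\big[(b_j+Y)^{s+1}(b_j+Y_0)^{-1}\theta_j^a\big]}{\mathbb E(b_j+Y_0)^s}.
$$

For each fixed $j$ this is bounded by Hölder's inequality, because $b_j+Y_0$ has shape $kj+1>1$. Since $b_j$ concentrates at $kj$, it is $O(j^{-a})$.

For $a=0$, expand in $1/b_j$. The numerator and denominator both equal $\mathbb Eb_j^s+s\,\mathbb Eb_j^{s-1}+O(j^{s-2})$, except for an extra term $(s+1)|w|^2\,\mathbb Eb_j^{s-1}$ in the numerator. The ratio is at most $1+C\theta_{j-1}/j+C/j^2$.

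Let $e_j=\mathbb Q_s[M_j(\xi,\xi)^{s+1}]$. Combining the cases $a=0$ and $a=1$ gives

$$
e_j\le(1+Cj^{-2})\,e_{j-1}+Cj^{-2}e_{j-2}.
$$

So $e_j$ is bounded, and Eq. (C1) follows.

*Convergence.* Put $\mu(\xi)=M_{j-1}(\xi,0)$ and $M^\perp(\xi,\eta)=M_{j-1}(\xi,\eta)-\mu(\xi)\overline{\mu(\eta)}$. One step of Eq. (4) reads

$$
\phi_j=\gamma_j^{-1/2}\big(\xi\phi_{j-1}-\zeta\mu-g^\perp\big),\qquad
M_j=\frac{b_j}{\gamma_j}M_{j-1}+\phi_j\overline{\phi_j}, \tag{C2}
$$

where $\gamma_j=b_j+|\zeta|^2$ and $g^\perp$ is Gaussian with kernel $M^\perp$.

Under $\mathbb Q_s$ and given the past, $\gamma_j$ is Gamma of shape $kj+1+s$, the ratio $|\zeta|^2/\gamma_j$ is $\mathrm{Beta}(1,kj)$, and $\arg\zeta$ is uniform. These variables and $g^\perp$ are independent. Hence

$$
\mathbb Q_s[M_j-M_{j-1}\,|\,\text{past}]
=\Big(\frac1{kj+s}-\frac1{kj+1}\Big)M^\perp+\frac{\xi\bar\eta\,\phi_{j-1}(\xi)\overline{\phi_{j-1}(\eta)}}{kj+s}.
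$$

By Eq. (C1), this drift is $O(j^{-2})$ in $L^1$. Thus $M_j(\xi,\eta)$ is an $L^1$-bounded martingale plus an absolutely convergent sum, and it converges almost surely. Subharmonicity, Eq. (C1) and Montel's theorem give tightness for locally uniform convergence. So $M_j\to M$ in law.

In Eq. (C2), $\gamma_j/(kj)\to1$ and $\phi_{j-1}\to0$ in probability, and the reweighting of the last step tends to one in $L^1$. Therefore

$$
(\sqrt{kj}\,\phi_j,M_j)\to(f,M)\quad\text{in law}.
$$

Since $f(0)\ne0$ almost surely, the zeros converge as well, by Hurwitz's theorem. At $s=0$ this gives $X_N\to X=f^{-1}(0)$.

*Proof of Eqs. (5) and (6).* For $\mathbf z$ in a bounded set,

$$
W_n(\mathbf z;f,K)\le C\prod_i|f(z_i)|^2K(z_i,z_i)^{k-1}.
$$

For $k=1/2$ this follows from Eq. (11), whose proof used only Eq. (2). For $k=2$ it follows from Hölder's inequality, because $h_i(z_i)\prod_{l<i}(z_i-z_l)$ is a combination of the $G_l(z_i)$ with coefficients polynomial in $\mathbf z$ and the $x_{ab}$.

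The weight in Eq. (B2) is thus at most $C\prod_iN\theta_{N'}(z_i)\,M_{N'}(z_i,z_i)^k$. By Eq. (C1) and Hölder's inequality, it is bounded in $L^{1+1/(nk)}(\mathbb Q_{nk})$. In particular, each correlation function is locally bounded uniformly in $N$. Local point counts then have bounded moments of every order, and $X$ is simple.

At distinct points, $F(\mathbf z;K)$ is continuous in the matrix $[K(z_i,z_j)]$ wherever its diagonal is positive. Indeed, the variables in Eq. (2) are continuous in law, and their product is locally bounded in $L^{3/2}$. The diagonal of $M$ vanishes at most at isolated points, since these are zeros of $M(\cdot,0)$.

We may therefore pass to the limit on both sides of Eq. (B2) for bounded continuous $\Xi$ with compact support in $\mathbf z$. Such functions determine the measures, which proves Eq. (5).

Restricting to $\mathbf z\in D^n$ and $(X\setminus\mathbf z)\cap D=\emptyset$ gives Eq. (6). A zero of $M(\xi,\xi)$ is almost surely a zero of $f$. So $M(\xi,\xi)>0$ on $D$ whenever $f$ has no zeros there, and $W_n>0$ at distinct points of $D$.

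### Appendix D: The kernel at the origin

Let $\lambda_j=\partial\bar\partial\log M_j(\xi,\xi)|_{\xi=0}$. This is the determinant of the covariance matrix of $(G(0),G'(0))$ for a Gaussian function $G$ with kernel $M_j$. The determinant formula for the rank-one update in Eq. (C2) gives

$$
\lambda_j=\frac{b_j}{\gamma_j}\left(\lambda_{j-1}+\frac{|\phi_{j-1}(0)-\lambda_{j-1}^{1/2}\zeta''|^2}{\gamma_j}\right),\qquad\lambda_0=0, \tag{D1}
$$

where $\zeta''$ is a standard Gaussian independent of the past and of $b_j,\gamma_j$.

*The mean.* Write $\bar\lambda_j=\mathbb Q_s[\lambda_j]$. Since $\mathbb Q_s|\phi_{j-1}(0)|^2=[k(j-1)+1]^{-1}$, Eq. (D1) gives

$$
\bar\lambda_j=\frac{kj}{kj+1}\cdot\frac{(kj+s+1)\bar\lambda_{j-1}+[k(j-1)+1]^{-1}}{kj+s}.
$$

The solution is $\bar\lambda_j=kj/[(kj+1)(k+s)]$. For $s>0$, Eq. (C1) and Cauchy's estimates make $\lambda_j$ uniformly integrable. Hence $\mathbb Q_s[\lambda]=1/(k+s)$, which equals $1/6$ for $k=2$ and $s=4$.

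*Positivity.* We have $\lambda_1>0$. The squared modulus of a shifted standard complex Gaussian stochastically dominates a unit exponential variable. By a quantile coupling in Eq. (D1), there are independent unit exponentials $E_j$, independent of all the $b_j$ and $\gamma_j$, such that

$$
\frac{\lambda_j}{\lambda_{j-1}}\ge\frac{b_j}{\gamma_j}\Big(1+\frac{E_j}{\gamma_j}\Big),\qquad j\ge2 .
$$

The logarithms of the right-hand sides are independent. Their means are $(kj+1+s)^{-1}-(kj)^{-1}=O(j^{-2})$, and their variances are $O(j^{-2})$. Their sum converges, so $\lambda>0$ almost surely under every $\mathbb Q_s$.

*Infinitely many points.* Write $f=\zeta M(\cdot,0)+g^\perp$, with $\zeta=f(0)$ independent of $(M,g^\perp)$. Since $\lambda>0$, the meromorphic function $g^\perp/M(\cdot,0)$ is almost surely nonconstant. By Picard's theorem it almost surely takes the value $-\zeta$. Thus $f$ almost surely has a zero under every $\mathbb Q_s$.

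Now take $\Xi=1\{X\setminus\mathbf z=\emptyset\}$ in Eq. (5). The right-hand side vanishes, so $X$ has exactly $n$ points with probability zero for every $n\ge0$. This completes the proof of Theorem 2. ∎
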